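# A Short Proof of the Quantum Regret Bound for Online Learning of MDPs with Continuous State Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the regret bound announced in Ref. [1] for quantum online learning of average-reward Markov decision processes (MDPs) on $[0,1]$ with $\alpha$-Hölder rewards and transitions. After $T$ steps the regret is $\tilde O(T^{1/(1+\alpha)})$ for $\alpha<1$ and $\tilde O(\sqrt T)$ for $\alpha\ge1$. We use the same hypotheses, obtain smaller constants, and quote only amplitude estimation and the Azuma–Hoeffding inequality.

One change to the statement is necessary: we show that the algorithm printed in Ref. [1] has regret $\Omega(T^{3/4})$ on a Lipschitz instance. We therefore replace its estimation and planning steps by a single anchored value iteration. We keep its oracles, its episodes and, up to logarithmic factors, its query budget at every state-action pair.

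## 1 Introduction

**Markov decision processes.** An agent in state $x_t\in[0,1]$ picks one of $A$ actions $a_t$, earns $r(x_t,a_t)$, and moves to $x_{t+1}\sim p(\cdot|x_t,a_t)$. The best long-run reward per step is denoted by $\rho^*$.

**Online algorithms.** An agent that does not know $r$ and $p$ is judged by its regret
$$R_T=T\rho^*-\sum_{t=1}^T r(x_t,a_t).$$
In Ref. [1], the agent divides $[0,1]$ into $S$ cells and plays in episodes. Between episodes it queries quantum oracles, at no cost in regret. A cell-action pair that has been played $N$ times receives $\tilde O(\max\{1,N\})$ queries. For Hölder parameters $L,\alpha$ and bias span at most $H$, the main theorem there [1, Theorem 4] asserts that, with probability at least $1-\delta$,
$$R_T\le 2(H+1)LTS^{-\alpha}+(14+15H)SA\log\frac{SAT}{\delta}+(2H+3)\sqrt T\log\frac{SAT}{\delta}.\tag{1}$$

**Our contribution.**

- We prove Eq. (1) for all values of the parameters, with a simpler planner (Theorem 1 and Corollary 1). The planner returns a value function satisfying one Bellman inequality, and the regret bound is the sum of this inequality along the trajectory.
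- We show that Eq. (1) fails for the algorithm as printed, and we locate the error in its analysis (Proposition 1). The proof of the upper bound does not use this part.

The argument of Ref. [1] estimates whole transition vectors and optimizes over a set of plausible MDPs, using quantum search, minimum finding and norm estimation. It then argues convergence through aperiodicity and span contraction, and imports three inequalities from classical regret analyses. We need none of these steps. Only scalar means are estimated, convergence is a single induction, and one harmonic sum controls both the estimation errors and the number of episodes.

**Related work.** The episode scheme comes from Ref. [2]. It was carried to continuous states in Refs. [3, 4], the latter reaching regret $\tilde O(T^{2/3})$. The closest quantum result that we know, besides Ref. [1], is by Ambainis, Doriguello and Lim [5]. Their average-reward planner assumes that the Bellman operator is a span contraction, which is not a hypothesis of Eq. (1). Our planner is closest to the classical one of Lee, Bravo and Cominetti [6], and uses the span truncation of Fruit et al. [7]. Appendix A gives the origin of each ingredient.

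## 2 Preliminaries

**Notations.** The span of a bounded function is $\operatorname{sp}(f)=\sup f-\inf f$. It is a seminorm. Inequalities between functions are pointwise, and scalars are identified with constant functions. We write $\ln$ for the natural logarithm. In Eq. (1) and Corollary 1, $\log$ may have base $2$, $e$ or $10$.

**Computational model.** As in Ref. [1], arithmetic is exact, stored vectors can be read in superposition, and oracles can be inverted. A call to an inverse counts as a query.

**Quantum subroutines and concentration.** We rely on two published results.

**Fact 1** (Amplitude estimation [8, Theorem 12], with the median of independent runs). *Let $U$ be a unitary such that measuring the last qubit of $U|\bar0\rangle$ gives $1$ with probability $\mu$. For $\gamma,\beta\in(0,1/2]$, one can estimate $\mu$ within $\gamma$, with failure probability at most $\beta$, using $O(\gamma^{-1}\ln(1/\beta))$ calls to $U$ and $U^\dagger$.*

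**Fact 2** (Azuma–Hoeffding [9, Lemma A.7]). *Let $\xi_1,\dots,\xi_T$ be martingale differences, each lying in an interval of length $c$ determined by the past. Then $\sum_t\xi_t\le c\sqrt{(T/2)\ln(2/\delta)}$ with probability at least $1-\delta/2$.*

## 3 Markov decision processes

The state space is $[0,1]$, the action set $\mathcal A$ has $A$ elements, and rewards lie in $[0,1]$. For bounded measurable $f$, put
$$Pf(x,a)=\int f(y)\,p(dy|x,a),\qquad Bf=r+Pf.$$
Both assumptions below are made in Ref. [1], where the agent is also given $H$.

**Assumption 1.** *The optimal average reward $\rho^*$ does not depend on the initial state. An optimal policy $\pi^*$ has a bias $h^*$ with $\operatorname{sp}(h^*)\le H$ that satisfies the Poisson equation $\rho^*+h^*(x)=Bh^*(x,\pi^*(x))$.*

**Assumption 2.** *For all $x,y,a$, both $|r(x,a)-r(y,a)|$ and $\|p(\cdot|x,a)-p(\cdot|y,a)\|_1$ are at most $L|x-y|^\alpha$.*

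### 3.1 Discretization of state space

Split $[0,1]$ into $S$ intervals of length $1/S$, called cells, and choose one representative in each. Let $\mathcal S$ be the set of representatives and let $[x]$ be the representative of $x$. A vector $f\in\mathbb R^{\mathcal S}$ is extended by $f(x)=f([x])$. Set
$$\eta=(1+H/2)LS^{-\alpha}.$$

**Lemma 1** (Discretization).

*(a) If $\operatorname{sp}(f)\le H$, then $|Bf(x,a)-Bf([x],a)|\le\eta$ for all $x,a$.*

*(b) There is $g\in\mathbb R^{\mathcal S}$ with $\operatorname{sp}(g)\le H$ and $\max_aBg(s,a)\ge g(s)+\rho^*-\eta$ for all $s\in\mathcal S$.*

### 3.2 Quantum-accessible environments

We use the oracles of [1, Definitions 1–3]. On input $(s,a)\in\mathcal S\times\mathcal A$, the oracle $\mathcal O_r$ writes $r(s,a)$, and $\mathcal O_p$ prepares a state whose next-state register has law $p(\cdot|s,a)$ when measured. The oracle $\mathcal O_{\mathcal X}$ computes $[x]$ from $x$. One call to $\mathcal O_r$ per pair reveals $r$ on $\mathcal S\times\mathcal A$, so we count queries to $\mathcal O_p$.

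**Lemma 2** (One-sided mean estimation). *Let $f\in\mathbb R^{\mathcal S}$, $\theta>0$ and $\beta\in(0,1/2]$. There is a procedure $\mathrm{Est}_{s,a}(f,\theta)$ whose output lies in $Pf(s,a)+[0,\theta]$ with probability at least $1-\beta$. It makes $O\big(\frac{\operatorname{sp}(f)}{\theta}\ln\frac1\beta\big)$ queries, all at $(s,a)$. For constant $f$ it is exact and makes no query, and $\theta=0$ is then allowed.*

Lemmas 1 and 2 are proved in Appendix B.

## 4 Value iteration

Fix
$$K=4T,\qquad m=\lceil\log_2(K+1)\rceil,\qquad \beta=\frac{\delta}{8SAT^2},\qquad \Lambda=m^3\ln\frac1\beta .$$
For a table $q\in\mathbb R^{\mathcal S\times\mathcal A}$, define its truncated maximum by
$$Fq(s)=\min\{u(s),\ H+\min u\},\qquad\text{where } u(s)=\max_a q(s,a).$$
The map $F$ is monotone, satisfies $F(q+c)=Fq+c$ for constants $c$, and has $\operatorname{sp}(Fq)\le H$.

For $k\ge1$, let $k'$ be $k$ minus the largest power of two dividing $k$. In binary, this erases the last $1$ of $k$.

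**Algorithm 1** Quantum anchored value iteration

**Input:** budgets $n(s,a)>0$. Put $\epsilon(s,a)=H/n(s,a)$.

Start from $v_0=0$, $q_0=z_0=r$ and $w_0=Fq_0$. For $k=1,\dots,K$:

1. Set $v_k=\frac{k-1}{k+1}w_{k-1}$ and $d_k=v_k-v_{k-1}$.
2. For every $(s,a)$, set $z_k(s,a)=z_{k'}(s,a)+\mathrm{Est}_{s,a}\big(v_k-v_{k'},\,\epsilon(s,a)/m\big)$.
3. For every $(s,a)$, let $q_k(s,a)$ be the point of $q_{k-1}(s,a)+[\min d_k,\max d_k]$ nearest to $z_k(s,a)$.
4. Set $w_k=Fq_k$.

**Output:** $v=v_K$ and a policy $\pi(s)\in\arg\max_aq_K(s,a)$.

Both $z_k$ and $q_k$ estimate $Bv_k$. Line 2 estimates differences only to save queries. Line 3 confines the change in the estimate to an interval that contains the true change $Pd_k$. As a result, convergence is unaffected by estimation errors.

**Lemma 3** (Convergence). *Whatever values $\mathrm{Est}$ returns, for $1\le k\le K$,*
$$\operatorname{sp}(v_k)\le H,\qquad \operatorname{sp}(d_k)\le\frac{2H}{k+1},\qquad \operatorname{sp}(w_k-v_k)\le\frac{4H}{k+1}.$$

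**Lemma 4** (Guarantees of the planner). *Algorithm 1 makes $O(n(s,a)\Lambda)$ queries at $(s,a)$. If all its calls to $\mathrm{Est}$ succeed, then for every $s\in\mathcal S$ and $a=\pi(s)$,*
$$\rho^*+v(s)\le Bv(s,a)+\frac{H}{n(s,a)}+\eta+\frac HT.\tag{2}$$

The proofs are in Appendix C.

## 5 Quantum algorithm for online learning MDPs

**Algorithm 2** Online learning

Read $r$ on $\mathcal S\times\mathcal A$. Repeat the following episode, stopping after $T$ steps in total:

1. Set $n(s,a)=\max\{1,N(s,a)\}$, where $N(s,a)$ counts the earlier steps with $([x_t],a_t)=(s,a)$.
2. Obtain $(v,\pi)$ from Algorithm 1.
3. Play $a_t=\pi([x_t])$ until some pair $(s,a)$ has been played $n(s,a)$ times in this episode.

**Theorem 1.** *Under Assumptions 1 and 2, let $S,T\ge1$ be integers and let $\delta\in(0,1)$. From any initial state, with probability at least $1-\delta$, Algorithm 2 has regret*
$$R_T\le (H+2)LTS^{-\alpha}+4HSA(1+\ln T)+H\sqrt{\frac T2\ln\frac2\delta}.\tag{3}$$
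*Each episode makes $O(\max\{1,N(s,a)\}\Lambda)$ queries at $(s,a)$.*

**Corollary 1.** *Algorithm 2 satisfies Eq. (1) with probability at least $1-\delta$. For $\tau=T^{1/(1+\alpha)}$ and $S=\lceil\tau\rceil$, with the same probability,*
$$R_T\le (H+2)L\tau+(14+15H)A\tau\log\frac{AT^2}{\delta}+(2H+3)\sqrt T\log\frac{AT^2}{\delta}.\tag{4}$$
*For fixed $L,A,\delta$ and $H=O(\log T)$, this is $\tilde O(T^{1/(1+\alpha)})$ when $\alpha<1$ and $\tilde O(\sqrt T)$ when $\alpha\ge1$.*

The counterpart of Eq. (4) in Ref. [1] prints the leading coefficient $2H+1$, although substitution in Eq. (1) gives $2(H+1)$. Our coefficient $H+2$ is always at most the latter, and is at most the former once $H\ge1$.

Theorem 1 and Corollary 1 are proved in Appendix D. The next statement, proved in Appendix E, explains why we changed the algorithm.

**Proposition 1.** *There is an MDP with $A=2$ that satisfies Assumptions 1 and 2 for $\alpha=L=H=1$ and has the following property. Run [1, Algorithm 1] with $S=64b^2$ and $T=S^2$, for a positive integer $b$, and suppose that its planner always returns with the stated accuracy. Then $R_T\ge T^{3/4}/8$ with probability tending to $1$ as $b\to\infty$.*

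For these parameters and fixed $\delta$, the right side of Eq. (1) is $O(\sqrt T\log T)$.

## 6 Discussion and conclusion

The regret analysis needs the expectation of one value function under each transition law. Estimating the whole law, as Ref. [1] does, costs an extra factor $S$ in the error. Anchoring makes the iterates move so little that all the expectations met during planning cost only logarithmically more than a single one.

Our query count per episode exceeds that of the estimation step in Ref. [1] by a factor $O(\log^3T)$. Our results concern regret and queries, and we do not address the running time of quantum extended value iteration.

The geometry of the state space enters only through Lemma 1. On $[0,1]^d$, cubic cells replace $S^{-\alpha}$ by $O(S^{-\alpha/d})$, which gives regret $\tilde O(T^{d/(d+\alpha)}+\sqrt T)$ for fixed $d$. We do not claim the multidimensional rate of [1, Remark 1], which lies outside that paper's Theorem 4.

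## References

[1] Anonymous. Quantum algorithm for online learning of MDPs with continuous state space. Manuscript under double-blind review.

[2] T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 11:1563–1600, 2010.

[3] R. Ortner and D. Ryabko. Online regret bounds for undiscounted continuous reinforcement learning. *NeurIPS*, 2012.

[4] K. Lakshmanan, R. Ortner, and D. Ryabko. Improved regret bounds for undiscounted continuous reinforcement learning. *ICML*, 2015.

[5] A. Ambainis, J. F. Doriguello, and D. Lim. A bit of freedom goes a long way: Classical and quantum algorithms for reinforcement learning under a generative model. arXiv:2507.22854, 2025.

[6] J. Lee, M. Bravo, and R. Cominetti. Near-optimal sample complexity for MDPs via anchoring. *ICML*, 2025. arXiv:2502.04477.

[7] R. Fruit, M. Pirotta, A. Lazaric, and R. Ortner. Efficient bias-span-constrained exploration-exploitation in reinforcement learning. *ICML*, 2018.

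[8] G. Brassard, P. Høyer, M. Mosca, and A. Tapp. Quantum amplitude amplification and estimation. *Contemporary Mathematics*, 305:53–74, 2002.

[9] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[10] B. Halpern. Fixed points of nonexpanding maps. *Bulletin of the AMS*, 73:957–961, 1967.

[11] S. Sabach and S. Shtern. A first order method for solving convex bilevel optimization problems. *SIAM Journal on Optimization*, 27(2):640–660, 2017.

[12] J. Lee and E. K. Ryu. Optimal non-asymptotic rates of value iteration for average-reward Markov decision processes. *ICLR*, 2025.

[13] G. Zamir, M. Zurek, and Y. Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.

[14] M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

[15] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum. Differential privacy under continual observation. *STOC*, 2010.

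[16] T.-H. H. Chan, E. Shi, and D. Song. Private and continual release of statistics. *ACM Transactions on Information and System Security*, 14(3), 2011.

[17] H. Asi, V. Feldman, T. Koren, and K. Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. *ICML*, 2021.

[18] D. Wang, A. Sundaram, R. Kothari, A. Kapoor, and M. Roetteler. Quantum algorithms for reinforcement learning with a generative model. *ICML*, 2021.

[19] J. F. Doriguello. Improved quantum algorithms for reinforcement learning under a generative model. arXiv:2608.02826, 2026.

[20] H. Zhong, J. Hu, Y. Xue, T. Li, and L. Wang. Provably efficient exploration in quantum reinforcement learning with logarithmic worst-case regret. arXiv:2302.10796, 2023.

[21] B. Ganguly, Y. Xu, and V. Aggarwal. Quantum speedups in regret analysis of infinite horizon average-reward Markov decision processes. arXiv:2310.11684, 2023.

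## A Related work

In the classical setting, anchoring is due to Halpern [10]. The weights in Line 1 and the $O(1/k)$ estimate are those of Sabach and Shtern [11]. Lee and Ryu [12] studied anchoring for average-reward MDPs, and Lee, Bravo and Cominetti [6] combined it with sampling of successive differences. A sample average of $d_k$ automatically lies between $\min d_k$ and $\max d_k$. Our Line 3 imposes this property on the quantum estimates.

Span truncation is from Ref. [7], and Ref. [13] is a recent use of it. The comparison at a touching point in Lemma 4 is the standard way of bounding the gain by a Bellman residual, cf. [14, Theorem 8.5.5]. The dyadic sums in Line 2 are the binary counter of Refs. [15, 16]. Trees of differences also appear in variance reduction [17]. The martingale and telescoping steps follow Refs. [2, 3].

In the quantum setting, Wang et al. [18] applied mean estimation to differences of value functions in discounted MDPs. Doriguello [19] gives later bounds for discounted and finite-horizon planning. Regret bounds polylogarithmic in $T$ for finite MDPs are given in Refs. [5, 20, 21], under their respective access models.

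## B Discretization and quantum subroutines

*Proof of Lemma 1.* (a) Subtracting a constant from $f$ does not change the difference, so assume $|f|\le H/2$. Since $|x-[x]|\le1/S$, Assumption 2 bounds the difference of rewards by $LS^{-\alpha}$ and the difference of integrals by $(H/2)LS^{-\alpha}$.

(b) Let $g(s)=\sup\{h^*(x):[x]=s\}$. Then $g\ge h^*$ and $\operatorname{sp}(g)\le H$. If $[x]=s$, Assumption 1 and part (a) give
$$\rho^*+h^*(x)\le\max_aBg(x,a)\le\max_aBg(s,a)+\eta.$$
Take the supremum over the cell. $\square$

*Proof of Lemma 2.* If $\operatorname{sp}(f)\le\theta$, return $\max f$ without a query. Otherwise let $U$ apply $\mathcal O_p$ at $(s,a)$, compute the cell $[y]$ of the next state, and rotate a qubit so that it reads $1$ with probability $(f([y])-\min f)/\operatorname{sp}(f)$. Apply Fact 1 with $\gamma=\theta/(2\operatorname{sp}(f))$. Undoing the normalization gives $Pf(s,a)$ within $\theta/2$. Add $\theta/2$. $\square$

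## C Value iteration

*Proof of Lemma 3.* Every $w_k$ has span at most $H$, and hence so does every $v_k$. By Line 3,
$$q_{k-1}+\min d_k\le q_k\le q_{k-1}+\max d_k.$$
Applying $F$ gives the same inequalities for $w_{k-1}$ and $w_k$. Thus $\operatorname{sp}(w_k-w_{k-1})\le\operatorname{sp}(d_k)$.

By Line 1, $d_1=0$ and
$$d_{k+1}=\frac{k}{k+2}(w_k-w_{k-1})+\frac{2}{(k+1)(k+2)}\,w_{k-1}.$$
So $\operatorname{sp}(d_k)\le 2H/(k+1)$ implies
$$\operatorname{sp}(d_{k+1})\le\frac{2Hk+2H}{(k+1)(k+2)}=\frac{2H}{k+2},$$
which completes the induction. Finally, $w_k-v_k=(w_k-w_{k-1})+\frac{2}{k+1}w_{k-1}$ has span at most $4H/(k+1)$. $\square$

*Proof of Lemma 4.* **Accuracy.** Suppose all calls succeed. The chain $k,k',k'',\dots$ reaches $0$ in at most $m$ steps, and each step contributes an error in $[0,\epsilon/m]$. Hence $z_k\in Bv_k+[0,\epsilon]$, entry by entry. We claim that also
$$q_k\in Bv_k+[0,\epsilon].\tag{5}$$
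This holds for $k=0$. If it holds for $k-1$, then $y=q_{k-1}+Pd_k$ lies in $Bv_k+[0,\epsilon]$. Each entry of $y$ also lies in the interval of Line 3. The projection $q_k$ therefore lies between $z_k$ and $y$, which proves Eq. (5).

**Bellman inequality.** Write $w=w_K$ and $u(s)=\max_aq_K(s,a)$. Take $g$ from Lemma 1(b). Adding a constant preserves its properties, so we may assume $g\le v$ with equality at some $s_0$. By Eq. (5),
$$u\ge\max_aBv(\cdot,a)\ge\max_aBg(\cdot,a)\ge g+\rho^*-\eta.$$
Since $\operatorname{sp}(g)\le H$, the constant $H+\min u$ is also at least $g+\rho^*-\eta$. Thus $w\ge g+\rho^*-\eta$, and in particular $w(s_0)-v(s_0)\ge\rho^*-\eta$.

Lemma 3 gives $\operatorname{sp}(w-v)\le H/T$. Consequently, for every $s$ and $a=\pi(s)$,
$$v(s)+\rho^*-\eta-\frac HT\le w(s)\le q_K(s,a)\le Bv(s,a)+\epsilon(s,a).$$
This is Eq. (2).

**Queries.** The integer intervals $(k',k]$ have at most $m$ different lengths, and those of equal length are disjoint. By Lemma 3,
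$$\sum_{k=1}^K\operatorname{sp}(v_k-v_{k'})\le m\sum_{k=1}^K\operatorname{sp}(d_k)\le2Hm\ln(K+1)\le2Hm^2.$$
Lemma 2 with $\theta=H/(m\,n(s,a))$ now gives $O(n(s,a)m^3\ln(1/\beta))$ queries at $(s,a)$. If $H=0$, all $v_k$ are constant and no query is made. $\square$

## D Proof of Theorem 1

The query bound is part of Lemma 4. For the regret, let $v^{(t)}$ and $n^{(t)}$ be the value function and budgets in force at step $t$.

### D.1 Episodes

Let $E$ be the number of episodes, and put
$$\Phi=\sum_{t=1}^T\frac{1}{n^{(t)}([x_t],a_t)}.$$
Each completed episode plays some pair $n(s,a)$ times, so it contributes at least $1$ to $\Phi$.

When a pair is played for the $j$-th time, $j\le N(s,a)+n(s,a)\le2n(s,a)$. That step contributes at most $\min\{1,2/j\}$. Summing over $j\le T$ and over pairs, we obtain
$$E\le\Phi+1,\qquad \Phi\le SA(1+2\ln T).\tag{6}$$

### D.2 Total regret

There are at most $T$ episodes, each with $KSA$ calls to $\mathrm{Est}$. Given the past, each call fails with probability at most $\beta$. So all calls succeed with probability at least $1-\delta/2$. On this event, Eq. (2) and Lemma 1(a) give
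$$\rho^*-r(x_t,a_t)\le\xi_t+\big(v^{(t)}(x_{t+1})-v^{(t)}(x_t)\big)+\frac{H}{n^{(t)}([x_t],a_t)}+2\eta+\frac HT,\tag{7}$$
where $\xi_t=Pv^{(t)}(x_t,a_t)-v^{(t)}(x_{t+1})$.

The function $v^{(t)}$ is fixed before $x_{t+1}$ is drawn, and its span is at most $H$ even if an estimate fails. Fact 2 therefore applies to the $\xi_t$ with $c=H$. The bracketed terms in Eq. (7) telescope to at most $H$ in each episode. Summing Eq. (7), with probability at least $1-\delta$,
$$R_T\le H\sqrt{\frac T2\ln\frac2\delta}+H(E+\Phi+1)+2\eta T.$$
By Eq. (6), $E+\Phi+1\le2(\Phi+1)\le4SA(1+\ln T)$. Since $2\eta=(H+2)LS^{-\alpha}$, Eq. (3) follows. $\square$

### D.3 Comparison of constants

*Proof of Corollary 1.* For $T\ge5$ we have
$$4(1+\ln T)\le15\log T,\qquad \sqrt{\tfrac12\ln(2/\delta)}\le2\log(T/\delta).$$
Hence Eq. (3) implies Eq. (1) term by term. It also implies Eq. (4), because $\tau\le S\le2\tau$, $T\tau^{-\alpha}=\tau$ and $2\log T\le\log(AT^2/\delta)$.

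If $T\le4$ and $AT\ge2$, both bounds follow from $R_T\le4\le14\log2$. If $A=T=1$, both follow from $R_1\le\sup_x r(x,a_1)-r(x_1,a_1)\le L$. $\square$

**Remark 1** (Restarted sampling). We have measured regret along one trajectory, as the definition and analysis in Ref. [1] do. Its pseudocode instead draws $x_t$ afresh from $\mu_t$, the time-$t$ law of the chain $x\mapsto p(\cdot|[x],\pi([x]))$ under the current policy. Corollary 1 holds under this reading too.

To see this, put $\phi(x)=r(x,a)+H/n([x],a)\in[0,H+1]$, with $a=\pi([x])$. Averaging Eq. (2) and using Assumption 2 gives
$$\rho^*-\int\phi\,d\mu_t\le\int v\,d\mu_{t+1}-\int v\,d\mu_t+2\eta+\frac HT.$$
The right side again telescopes within episodes. Applying Fact 2 to $\int\phi\,d\mu_t-\phi(x_t)$ yields Eq. (3) with $H+1$ in place of $H$ in the last term. The comparison of constants is unchanged.

## E Proof of Proposition 1

Let $r(x,1)=1$ and $r(x,2)=0$, and let every transition law be uniform on $[0,1]$. Then $\rho^*=1$ and $h^*=0$, and $R_T$ counts the plays of action $2$. Under either sampling convention, $x_2,\dots,x_T$ are independent and uniform.

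Write $n=\max\{1,N\}$. At each cell, the planner [1, Algorithm 3] uses the index
$$I(s,a)=\hat r(s,a)+\frac1S+\frac{c}{n(s,a)}+\max\Big\{\tilde p\cdot u:\ \|\tilde p-\hat p(\cdot|s,a)\|_1\le\frac1S+\frac{S}{n(s,a)}\Big\}.$$
Here $\hat r\in[0,1]$, $\hat p$ and $\tilde p$ are probability vectors, and $u$ is the current value vector. Equations (11) and (13) of Ref. [1] give $c=\sqrt{2S}$, while Line 4 of its Algorithm 3 gives $c=S$. In both cases $c\ge8b$. The planner's accuracy parameter is below $1$, so the chosen action has index within $2$ of the maximum.

Suppose an episode starts with $N(s,2)\le b$ and $N(s,1)\ge2b$. The ball for action $2$ has radius at least $S/b\ge2$, so it contains every probability vector. Whatever $u$ is,
$$I(s,2)-I(s,1)\ge-1+\frac cb-\frac{c}{2b}\ge3.$$
Action $2$ is therefore chosen at $s$.

Now consider a cell where action $2$ is played at most $b$ times in total. Action $1$ is played there only in episodes that start with $N(s,1)<2b$. By the doubling rule it is played fewer than $4b$ times, so the cell has fewer than $5b$ visits.

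The number of visits to a cell at times $2,\dots,T$ is binomial with mean at least $S-1\ge10b$. By the Chernoff and union bounds, every cell has at least $5b$ visits with probability at least $1-Se^{-(S-1)/8}$. On that event, action $2$ is played more than $b$ times in every cell. Hence $R_T\ge Sb=T^{3/4}/8$. $\square$

**Remark 2.** The faulty step is in [1, Appendix E.4], where $\sum_{s,a}\log N(s,a)$ is bounded by $\log(SAT)$. With equal counts, this sum is $SA\log(T/(SA))$. Restoring the missing factor gives a transition term of order $HS^2A\log T$. For $\alpha=1$, that analysis then yields only $\tilde O(T^{2/3})$, even with the best choice of $S$.
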